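# A Short Convergence Proof of the First-Order Algorithm for Sparse Multicast Beamforming in C-RAN

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparse multicast beamforming in a cloud radio access network (C-RAN) leads to a problem with a discontinuous cost and nonconvex constraints. Li, Xia, and Wu proposed a first-order algorithm for its penalized form. Their main theorem states that, with fixed parameters and exact updates, the whole sequence of iterates converges to a critical point and the cost converges to its value there. In this paper, a short proof of this theorem is given, with no added assumption. The beamformers are shown to converge by comparison with a bounded sequence whose coordinates are eventually monotone. The auxiliary variables are shown to converge by an elementary argument about phases. No Kurdyka–Łojasiewicz inequality or subdifferential calculus is needed, and the only quoted results are two textbook facts on semialgebraic sets. The proof also avoids two steps of the original argument that a scalar example shows to be unjustified.**

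***Index Terms*— Alternating minimization, cloud radio access network (C-RAN), convergence analysis, first-order algorithm, sparse multicast beamforming.**

## I. Introduction

When many users request the same content, a cloud radio access network (C-RAN) can serve them with one beamformer from a small cluster of base stations (BSs). The joint design of clusters and beamformers is known as sparse multicast beamforming [2]. For large networks, Li, Xia, and Wu [1] proposed to alternate between a projection, which updates auxiliary variables, and thresholded gradient steps, which update the beamformers. Their main result [1, Theorem 4] is that the whole sequence converges to a critical point and the cost converges to the corresponding value.

The proof in [1] shows that limit points exist, that they are critical, that they are finite in number, and that the iterates cannot move between them. A further argument treats the cost values. However, the problem is invariant under phase rotations, so its critical points are never isolated, and the counting step does not go through. The proof also treats the projection as continuous, which it is not. Section V illustrates both points.

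For critical points that are not isolated, the standard tool is the Kurdyka–Łojasiewicz (KL) inequality. The general theorems of [3], [4] require the decrease of the cost to control the step in every variable, and an exact projection onto a nonconvex set does not supply this. Refined KL analyses exist for difference-of-convex algorithms [5] and alternating projections [6]. Nevertheless, [5, Theorem 3.1] and [6, Theorem 2] assert convergence of only one of the two sequences involved. The same obstacle appears in phase retrieval, where the phase of a vanishing entry is left undetermined in the description of limit points [7].

Instead, in this paper, we prove the full theorem in three steps.

1) The backhaul cost becomes constant after finitely many iterations. This follows from the descent estimate of [1], [4] and the gap created by hard thresholding, as in [8].

2) Each iterate is compared with a point of the same cost and smallest gradient. Such points form the *talweg*, which goes back to Kurdyka [9] and is developed in [10], [11]. Those works differentiate along the talweg to construct a desingularizing function. We only sample it at the costs of the iterates, and one quadratic inequality then shows that the steps are summable. The closing summation is the usual one from [3], [4].

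3) The auxiliary variables converge, even where the projection is discontinuous. The argument is related to the fact that subgradients taken along a limiting direction approach the face exposed by that direction [12, Theorem 24.6].

To our knowledge, the discrete comparison in step 2 and the treatment of the auxiliary variables in step 3 are new. No lemma of [1] is assumed.

Sections II and III recall the problem and the algorithm. Section IV proves the theorem, Section V compares the proof with the original one, and Section VI concludes.

## II. System Model and Problem Formulation

There are $N$ BSs with $L$ antennas each, $K$ users, and $M$ multicast groups. User $k$ belongs to group $m_k$ and has channel $\mathbf h_k\in\mathbb C^{NL}$, noise power $\sigma_k^2>0$, and target signal-to-interference-plus-noise ratio $\gamma_{m_k}>0$. BS $n$ serves group $m$ with the beamformer $\mathbf w_{m,n}\in\mathbb C^L$, and pays a backhaul cost $\alpha_{m,n}\ge0$ if $\mathbf w_{m,n}\neq\mathbf 0$.

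Let $\mathbf W\in\mathbb C^{NL\times M}$ be the matrix whose $m$-th column stacks the blocks $\mathbf w_{m,1},\dots,\mathbf w_{m,N}$. Let $\mathbf A$ be the matrix with rows $\mathbf h_k^H$, and let $\mathbf V\in\mathbb C^{K\times M}$ hold the auxiliary variables. All spaces are regarded as real Euclidean spaces, with $\langle\mathbf X,\mathbf Y\rangle=\Re\operatorname{tr}(\mathbf X^H\mathbf Y)$. Problem (4) of [1] is

$$\min_{\mathbf V\in\mathcal C,\ \mathbf W}\ g(\mathbf V,\mathbf W)\triangleq b(\mathbf W)+q(\mathbf V,\mathbf W),\tag{1}$$

where, for fixed $\eta,\rho>0$,

$$b(\mathbf W)=\sum_{(m,n):\,\mathbf w_{m,n}\ne\mathbf 0}\alpha_{m,n},\qquad q(\mathbf V,\mathbf W)=\eta\|\mathbf W\|^2+\rho\|\mathbf V-\mathbf A\mathbf W\|^2.$$

The closed set $\mathcal C$ consists of the matrices whose $k$-th row $\mathbf v$ satisfies, for every $k$,

$$\psi_k(\mathbf v)\triangleq\gamma_{m_k}\Big(\sum_{m\ne m_k}|v_m|^2+\sigma_k^2\Big)-|v_{m_k}|^2\le0.$$

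The function $q$ is a positive definite quadratic form. Its gradient with respect to $\mathbf W$ is denoted by

$$\nabla q(\mathbf V,\mathbf W)=2\eta\mathbf W+2\rho\mathbf A^H(\mathbf A\mathbf W-\mathbf V).\tag{2}$$

As in [1], a feasible point $(\mathbf V^*,\mathbf W^*)$ is *critical* if zero is a limiting subgradient there of $g$ plus the indicator function of the constraints. Since every Fréchet subgradient is a limiting subgradient, it suffices that

$$g(\mathbf V,\mathbf W)\ge g(\mathbf V^*,\mathbf W^*)-o\big(\|\mathbf V-\mathbf V^*\|+\|\mathbf W-\mathbf W^*\|\big),\qquad\mathbf V\in\mathcal C.\tag{3}$$

Holding either variable fixed in (3) also gives the two blockwise conditions [1, (32) and (37)].

## III. The First-Order Algorithm

### A. Updating $\mathbf V$: Projection onto the Constraints

Given $\mathbf W$, Algorithm 1 of [1] computes the $k$-th row $\mathbf v$ of $\mathbf V$ from the $k$-th row $\mathbf z$ of $\mathbf A\mathbf W$. It sets $v_m=z_m/(1+\mu\gamma_{m_k})$ for $m\ne m_k$, with $\mu$ and $v_{m_k}$ chosen as follows.

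1) If $\psi_k(\mathbf z)\le0$, then $\mu=0$ and $v_{m_k}=z_{m_k}$.
2) If $z_{m_k}=0$, then $\mu=1$ and $v_{m_k}$ is the positive number for which $\psi_k(\mathbf v)=0$.
3) Otherwise, $v_{m_k}=z_{m_k}/(1-\mu)$, where $\mu\in(0,1)$ solves $\psi_k(\mathbf v)=0$.

In the last case, $\psi_k(\mathbf v)$ decreases strictly and continuously from a positive value to $-\infty$ as $\mu$ goes from $0$ to $1$, so $\mu$ is well defined. In all cases,

$$v_{m_k}=|v_{m_k}|\operatorname{sgn}(z_{m_k}),\tag{4}$$

where $\operatorname{sgn}(z)=z/|z|$ for $z\neq0$ and $\operatorname{sgn}(0)=1$.

*Lemma 1: (Uniqueness up to Phases)* The above $\mathbf V$ minimizes $q(\cdot,\mathbf W)$ over $\mathcal C$. Any other minimizer differs from it only in the phases of the entries $(k,m_k)$.

*Proof:* See Appendix A. ■

### B. Updating $\mathbf W$: Thresholded Gradient Step

Let $H_{\max}$ be the largest eigenvalue of $\mathbf A^H\mathbf A$. Fix $\delta>0$, and put

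$$H=H_{\max}+\delta,\qquad\lambda=\eta+\rho H,\qquad\tau_{m,n}=\sqrt{\alpha_{m,n}/\lambda}.$$

One step of Algorithm 2 of [1] maps $\mathbf W$ to $\mathbf W^+$, where

$$\mathbf Y=\mathbf W-\frac{\nabla q(\mathbf V,\mathbf W)}{2\lambda},\qquad
\mathbf w^+_{m,n}=\begin{cases}\mathbf 0,&\|\mathbf y_{m,n}\|\le\tau_{m,n},\\ \mathbf y_{m,n},&\|\mathbf y_{m,n}\|>\tau_{m,n}.\end{cases}\tag{5}$$

This is [1, (14)], since $\mathbf y_{m,n}=(\rho H/\lambda)\mathbf u_{m,n}$ in the notation used there. The choice of $\lambda$ ensures that, for every $\mathbf D$,

$$0\le q(\mathbf V,\mathbf W+\mathbf D)-q(\mathbf V,\mathbf W)-\langle\nabla q(\mathbf V,\mathbf W),\mathbf D\rangle\le(\lambda-\rho\delta)\|\mathbf D\|^2,\tag{6}$$

because the middle expression equals $\eta\|\mathbf D\|^2+\rho\|\mathbf A\mathbf D\|^2$.

### C. Overall Algorithm

Fix an integer $T\ge1$ and any $\mathbf W_0$. Iteration $i\ge1$ of Algorithm 3 of [1] first computes $\mathbf V_i$ from $\mathbf W_{i-1}$. It then applies (5) $T$ times with $\mathbf V=\mathbf V_i$, producing

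$$\mathbf W_{i-1}=\mathbf W_i^{(1)},\ \mathbf W_i^{(2)},\ \dots,\ \mathbf W_i^{(T+1)}=\mathbf W_i.$$

## IV. Convergence Guarantee to Critical Point

We quote two textbook facts. A subset of $\mathbb R^p$ is *semialgebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

- **Tarski–Seidenberg theorem** [13, Section 2.2]. A subset of $\mathbb R^p$ is semialgebraic if it is defined by a finite formula built from real polynomial equations and inequalities, "and", "or", "not", and quantifiers over real variables.
- **Monotonicity theorem** [14, Chapter 3, (1.2)]. If $f:\mathbb R\to\mathbb R$ has a semialgebraic graph, then finitely many points divide $\mathbb R$ into open intervals on each of which $f$ is monotone (possibly constant).

Throughout this section, write

$$c_i=q(\mathbf V_i,\mathbf W_{i-1}),\qquad d_i=\max_{1\le t\le T}\big\|\mathbf W_i^{(t+1)}-\mathbf W_i^{(t)}\big\|,$$

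and call a block $(m,n)$ *priced* if $\alpha_{m,n}>0$. We first remove the discontinuous term from the analysis.

*Lemma 2: (Fixed Sparsity Pattern)* We have $d_i\to0$, and there is an $i_0$ such that the same priced blocks of $\mathbf W_{i-1}$ vanish for all $i\ge i_0$. Let $\mathcal E$ be the subspace of matrices vanishing on these blocks, and let $P$ be the orthogonal projection onto $\mathcal E$. Then, for $i\ge i_0$,

$$c_i-c_{i+1}\ge\rho\delta\,d_i^2,\qquad\|P\nabla q(\mathbf V_i,\mathbf W_{i-1})\|\le2\lambda d_i.\tag{7}$$

*Proof:* The matrix $\mathbf W^+$ in (5) minimizes $b(\cdot)+\lambda\|\cdot-\mathbf Y\|^2$, since each block attains the smaller of the costs $\lambda\|\mathbf y_{m,n}\|^2$ and $\alpha_{m,n}$. Comparing it with $\mathbf W$ and writing $\mathbf D=\mathbf W^+-\mathbf W$, we get

$$b(\mathbf W^+)+\langle\nabla q(\mathbf V,\mathbf W),\mathbf D\rangle+\lambda\|\mathbf D\|^2\le b(\mathbf W).$$

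By (6), the step therefore lowers $g$ by at least $\rho\delta\|\mathbf D\|^2$. By Lemma 1, replacing $\mathbf V_i$ with $\mathbf V_{i+1}$ does not raise $g(\cdot,\mathbf W_i)$. Hence

$$g(\mathbf V_i,\mathbf W_{i-1})-g(\mathbf V_{i+1},\mathbf W_i)\ge\rho\delta\,d_i^2,\tag{8}$$

and $d_i\to0$ because $g\ge0$.

Choose $i_0\ge2$ such that $d_i<\tau_{m,n}$ for all $i\ge i_0$ and all priced blocks. Every block produced by (5) is zero or has norm above $\tau_{m,n}$. Thus, from iteration $i_0$ on, no step switches a priced block between zero and nonzero. Consequently $b$ is constant, and (8) gives the first inequality in (7).

Thresholding does not alter unpriced blocks, so (5) now reads $\mathbf W^+=P\mathbf Y=\mathbf W-P\nabla q(\mathbf V,\mathbf W)/(2\lambda)$. The step $t=1$ gives the second inequality. ■

Next, we improve the summability of $d_i^2$ to that of $d_i$.

*Lemma 3: (Convergence of Beamformers)* We have $\sum_i\|\mathbf W_i-\mathbf W_{i-1}\|<\infty$. In particular, $\mathbf W_i$ converges to some $\mathbf W^*$.

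*Proof:* The set

$$\mathcal X=\big\{(\mathbf V,\mathbf W)\in\mathcal C\times\mathcal E:\ q(\mathbf V,\mathbf W)\le c_{i_0},\ \ q(\mathbf V,\mathbf W)\le q(\mathbf V',\mathbf W)\ \ \forall\,\mathbf V'\in\mathcal C\big\}$$

is closed and bounded. By Lemmas 1 and 2, it contains $(\mathbf V_i,\mathbf W_{i-1})$ for all $i\ge i_0$.

For $c\in q(\mathcal X)$, consider the points of the compact set $\mathcal X\cap\{q=c\}$ that minimize $\|P\nabla q\|^2$. Let $\xi(c)$ be the one whose list of real coordinates is lexicographically smallest. For all other $c$, put $\xi(c)=\mathbf 0$. This definition uses only polynomial conditions and real quantifiers, so each coordinate of $\xi$ has a semialgebraic graph by the Tarski–Seidenberg theorem.

For $i\ge i_0$, set $(\hat{\mathbf V}_i,\hat{\mathbf W}_i)=\xi(c_i)$. Fix a coordinate of $\xi$. Since $c_i$ is nonincreasing, it is eventually constant or eventually stays in one of the intervals given by the monotonicity theorem. Thus every real coordinate of $\hat{\mathbf W}_i$ is bounded and eventually monotone, which gives

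$$\sum_{i\ge i_0}\ell_i<\infty,\qquad\text{where }\ell_i\triangleq\|\hat{\mathbf W}_i-\hat{\mathbf W}_{i+1}\|.\tag{9}$$

By the choice of $\xi$ and (7), we also have $\|P\nabla q(\hat{\mathbf V}_i,\hat{\mathbf W}_i)\|\le2\lambda d_i$. It follows that

$$c_i=q(\hat{\mathbf V}_i,\hat{\mathbf W}_i)\le q(\hat{\mathbf V}_{i+1},\hat{\mathbf W}_i)\le c_{i+1}+2\lambda d_{i+1}\ell_i+\lambda\ell_i^2.\tag{10}$$

The first inequality comes from the definition of $\mathcal X$. The second is (6) at $(\hat{\mathbf V}_{i+1},\hat{\mathbf W}_{i+1})$, with $\mathbf D=\hat{\mathbf W}_i-\hat{\mathbf W}_{i+1}\in\mathcal E$.

Put $\kappa=\lambda/(\rho\delta)\ge1$. Then (7) and (10) yield

$$d_i^2\le2\kappa d_{i+1}\ell_i+\kappa\ell_i^2\le\big(\tfrac12d_{i+1}+2\kappa\ell_i\big)^2.$$

Taking square roots and summing from $i_0$ to $I$, we obtain

$$\sum_{i=i_0}^Id_i\le d_{I+1}+4\kappa\sum_{i=i_0}^I\ell_i.$$

The right-hand side is bounded, by (9) and $d_i\to0$. Since $\|\mathbf W_i-\mathbf W_{i-1}\|\le Td_i$, the lemma follows. ■

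Because $\operatorname{sgn}$ is discontinuous at zero, the convergence of $\mathbf V_i$ needs its own argument.

*Lemma 4: (Convergence of Auxiliary Variables)* The sequence $\mathbf V_i$ converges to a minimizer $\mathbf V^*$ of $q(\cdot,\mathbf W^*)$ over $\mathcal C$.

*Proof:* Since $\mathcal X$ is compact, $\mathbf V_i$ is bounded and each of its limit points minimizes $q(\cdot,\mathbf W^*)$ over $\mathcal C$. Let $s_{i,k}$ be the $(k,m_k)$ entry of $\mathbf V_i$. By Lemma 1, the moduli $|s_{i,k}|$ and all remaining entries of $\mathbf V_i$ converge.

Suppose that the set $\mathcal J$ of users $k$ for which $s_{i,k}$ does not converge is nonempty. Consider the subspace

$$\mathcal Z=\big\{\big((\mathbf A\mathbf D)_{k,m_k}\big)_{k\in\mathcal J}:\ \mathbf D\in\mathcal E\big\},$$

and define on it the functions

$$\Delta_i(\mathbf z)=\sum_{k\in\mathcal J}\Big(|s_{i,k}||z_k|-\Re\{\overline{s_{i,k}}\,z_k\}\Big).\tag{11}$$

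For each $\mathbf D\in\mathcal E$, (7) gives $\langle\nabla q(\mathbf V_i,\mathbf W_{i-1}),\mathbf D\rangle\to0$. By (2) and Lemma 3, $\langle\mathbf V_i,\mathbf A\mathbf D\rangle$ therefore converges. Discarding the contribution of the convergent entries of $\mathbf V_i$, we see that $\Delta_i(\mathbf z)$ converges for every $\mathbf z\in\mathcal Z$.

Let $\mathbf z_i\in\mathcal Z$ be the vector given by $\mathbf D=\mathbf W_{i-1}$. By (4), $s_{i,k}=|s_{i,k}|\operatorname{sgn}(z_{i,k})$ for $k\in\mathcal J$. If $\mathbf z_i=\mathbf 0$ for all large $i$, then $s_{i,k}=|s_{i,k}|$ would converge. Hence, along some subsequence, $\mathbf z_i\ne\mathbf 0$ and $\mathbf z_i/\|\mathbf z_i\|$ tends to a unit vector $\mathbf z\in\mathcal Z$.

The phases match, so $\Delta_i(\mathbf z_i/\|\mathbf z_i\|)=0$. As the $\Delta_i$ have a common Lipschitz constant, $\Delta_i(\mathbf z)\to0$ along this subsequence. Since $\Delta_i(\mathbf z)$ converges, it tends to zero along the whole sequence.

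Every term of (11) is nonnegative, so every term tends to zero. Choose $k\in\mathcal J$ with $z_k\ne0$. Then

$$\big|s_{i,k}-|s_{i,k}|\operatorname{sgn}(z_k)\big|^2=\frac{2|s_{i,k}|}{|z_k|}\Big(|s_{i,k}||z_k|-\Re\{\overline{s_{i,k}}\,z_k\}\Big)\to0.$$

Thus $s_{i,k}$ converges, contradicting $k\in\mathcal J$. ■

We can now prove [1, Theorem 4].

*Theorem 1: (Whole Sequence Converges to Critical Point)* Fix $\eta,\rho,\delta>0$ and $T\ge1$. For any channels and any initial point, the sequence $(\mathbf V_i,\mathbf W_i)$ of Section III converges to a critical point $(\mathbf V^*,\mathbf W^*)$ of (1), and $g(\mathbf V_i,\mathbf W_i)\to g(\mathbf V^*,\mathbf W^*)$.

*Proof:* The sequence converges by Lemmas 3 and 4. For $i\ge i_0$, each priced block of $\mathbf W_i$ is either always zero or always of norm above $\tau_{m,n}>0$. Hence the same priced blocks vanish in $\mathbf W^*$, and $b(\mathbf W_i)=b(\mathbf W^*)$. As $q$ is continuous, the cost converges to $g(\mathbf V^*,\mathbf W^*)$.

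It remains to check (3). Let $(\mathbf V,\mathbf W)$ be close to $(\mathbf V^*,\mathbf W^*)$ with $\mathbf V\in\mathcal C$, so that the nonzero blocks of $\mathbf W^*$ remain nonzero in $\mathbf W$. There are two cases.

1) If $\mathbf W\notin\mathcal E$, then $b(\mathbf W)$ exceeds $b(\mathbf W^*)$ by at least the smallest positive $\alpha_{m,n}$. By continuity of $q$, we have $g(\mathbf V,\mathbf W)\ge g(\mathbf V^*,\mathbf W^*)$ in a small enough neighborhood.

2) If $\mathbf W\in\mathcal E$, then $b(\mathbf W)=b(\mathbf W^*)$ and $\mathbf D=\mathbf W-\mathbf W^*\in\mathcal E$. Passing to the limit in (7) gives $\langle\nabla q(\mathbf V^*,\mathbf W^*),\mathbf D\rangle=0$. Using (6), and then Lemma 4 and (2), we obtain

$$\begin{aligned}q(\mathbf V,\mathbf W)&\ge q(\mathbf V,\mathbf W^*)+\langle\nabla q(\mathbf V,\mathbf W^*),\mathbf D\rangle\\&\ge q(\mathbf V^*,\mathbf W^*)-2\rho\langle\mathbf V-\mathbf V^*,\mathbf A\mathbf D\rangle.\end{aligned}$$

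The last term is of second order, so (3) holds in both cases. ■

## V. Examples and Comparison

Take $K=M=N=L=1$, and set the channel, $\gamma_1$, $\sigma_1$, $\eta$, and $\rho$ equal to $1$. Then $q(v,w)=|w|^2+|v-w|^2$, the constraint is $|v|\ge1$, and $\lambda=2+\delta$.

First, let $\alpha_{1,1}=0$. Every pair $(e^{j\theta},e^{j\theta}/2)$ is a global minimizer and a fixed point of the algorithm. The proof of [1, Theorem 4] counts limit points from two properties: stationarity determines $\mathbf W$ on each sparsity pattern, and the update determines $\mathbf V$ from $\mathbf W$. However, the first holds only when $\mathbf V$ is given. All pairs on this circle satisfy both relations, so the two properties do not imply finiteness. Lemma 3 needs no such count.

Next, the update is $v=\operatorname{sgn}(w)$ for $|w|<1$, which is discontinuous at $w=0$. The proof of [1, Lemma 2] invokes continuity of this map to obtain $\mathbf V_{i+1}-\mathbf V_i\to\mathbf 0$. Lemma 4 does not use continuity.

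Finally, let $\alpha_{1,1}=1$ and $w_0=0$. Every $v$ with $|v|=1$ minimizes $q(\cdot,0)$ over the constraint set, and (5) returns $w^+=0$ because $|y|=1/\lambda<1/\sqrt\lambda$. If ties could be broken arbitrarily, the divergent sequence $(v_i,w_i)=((-1)^i,0)$ would be a valid run. Therefore, Theorem 1 cannot follow from any general result that treats the $\mathbf V$-update only as an exact minimization. A KL-based proof would still need an argument that uses the tie-breaking rule, as Lemma 4 does through (4).

## VI. Conclusions

The convergence theorem of Li, Xia, and Wu was proved at full strength, in its original setting of fixed parameters and exact updates. Once the sparsity pattern is fixed, one comparison inequality gives the convergence of the beamformers, and a phase argument gives that of the auxiliary variables. Criticality and convergence of the cost then follow directly. The proof also shows that the beamformer sequence has finite length and that the limit is critical in the stronger Fréchet sense.

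## Appendix A

We use the standard Lagrangian argument for a single quadratic constraint (see, e.g., [15]). Minimizing $q(\cdot,\mathbf W)$ over $\mathcal C$ amounts to minimizing $\|\mathbf x-\mathbf z\|^2$ subject to $\psi_k(\mathbf x)\le0$, separately for each row. In all three cases of Section III-A,

$$(1-\mu)v_{m_k}=z_{m_k},\qquad(1+\mu\gamma_{m_k})v_m=z_m\ \ (m\ne m_k),\qquad\psi_k(\mathbf v)\le0,\qquad\mu\psi_k(\mathbf v)=0.$$

Thus the quadratic function $\|\mathbf x-\mathbf z\|^2+\mu\psi_k(\mathbf x)$ has zero gradient at $\mathbf v$. Expanding it around $\mathbf v$ gives

$$\|\mathbf x-\mathbf z\|^2-\|\mathbf v-\mathbf z\|^2=-\mu\psi_k(\mathbf x)+(1-\mu)|x_{m_k}-v_{m_k}|^2+(1+\mu\gamma_{m_k})\sum_{m\ne m_k}|x_m-v_m|^2.$$

For feasible $\mathbf x$, the three terms on the right are nonnegative, so $\mathbf v$ is a minimizer. If $\mathbf x$ is also a minimizer, all three vanish, and hence $x_m=v_m$ for $m\ne m_k$. If $\mu<1$, then $x_{m_k}=v_{m_k}$ as well. If $\mu=1$, then $\psi_k(\mathbf x)=0=\psi_k(\mathbf v)$, which gives $|x_{m_k}|=|v_{m_k}|$.
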